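\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\begin{document}
\title{A sharp shortcut threshold for near-onset neuronal oscillations\\ in directed small-world networks of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic excitatory and inhibitory neurons can oscillate together in random networks and yet lose coherence in large ring lattices. We ask how many shortcuts restore the oscillations. We consider $N$ binary neurons on a directed Watts--Strogatz network with in-degree $c\to\infty$, synapses of order $1/c$, rewiring probability $\kappa/c$, and $c^2\ll N\le\exp(c^\delta)$ for a small $\delta>0$. The network starts on a limit cycle of the all-to-all rate equations that satisfies a linear stability condition. We prove that on times $t=c\tau$ the activity is governed by a noisy Kuramoto equation, whose noise comes entirely from the frozen random arrangement of the inhibitory neurons. For an open set of parameters around balanced networks near the onset of oscillations, we verify the stability condition and prove that there is a sharp threshold $\kappa_c$, for $\kappa$ in any prescribed bounded range. As $\tau\to\infty$, the limiting amplitude vanishes if $\kappa\le\kappa_c$ and stays positive if $\kappa>\kappa_c$. At onset, $\kappa_c\to2\alpha/[g_eg_i(1-\alpha)^2]$, where $g_e$ and $g_i$ are the fractions of excitatory and inhibitory neurons and $\alpha$ is the ratio of their response times. The network is a highly clustered small world on both sides of the threshold. If the inhibitory neurons are evenly spaced instead, the full amplitude survives on this time scale without any shortcuts.
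\end{abstract}
\maketitle

\section{Introduction}

A brain rhythm requires many noisy neurons to agree on a phase, although each of them listens to a small part of the network. Which property of the network makes this possible? Lopes and Goltsev \cite{LG} placed one neuronal model on several topologies. Their simulations showed regular oscillations in regular random networks, and weak, irregular ones in directed ring lattices of the same degree. They asked whether synchronization is promoted by clustering or by short paths, and concluded in favor of short paths. From a separate comparison they suggested that local heterogeneity in the ratio of excitation to inhibition shapes the dynamics.

These questions can be tested by rewiring the ring gradually \cite{WS}. An infinite chain with bounded finite-range rates cannot oscillate forever \cite{1D}, while simulations show that shortcuts produce collective oscillations of neurons \cite{Lago}, epidemics \cite{KA}, and phase oscillators \cite{HCK,TMK}. Kuperman and Abramson \cite{KA} observed a transition at a positive rewiring probability, which decreases with the degree, and conjectured that it is tied to the loss of clustering. Analytical work has treated the linear stability of identical deterministic units \cite{BP}, and Kuramoto oscillators on dense small-world graphs \cite{CMM}. Rigorous long-time phase reductions, with and without frozen disorder, are available for all-to-all coupling \cite{LP}. We are not aware of a derivation of the rewiring threshold from the dynamics of stochastic neurons.

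Here we give such a derivation for the model of Ref.~\cite{LG}, in the limit of large in-degree $c$ and on times of order $c$, the scale on which the ring loses coherence. Assuming a linearly stable rhythm, Theorem~\ref{t1} describes the local activity everywhere in the network. Phase information travels along the ring and accumulates the fluctuations of the local fraction of excitatory neurons. Theorem~\ref{t2} shows that for $N\gg c^2$ the result is a noisy Kuramoto equation whose coupling is the number of shortcuts per neuron. Theorem~\ref{t3} verifies the stability assumption near the onset of oscillations in nearly balanced networks, and gives the exact threshold there.

Several ideas are borrowed. Phase reduction is classical \cite{Kuramoto}, and is rigorous for deterministic oscillatory media \cite{DSSS}. The interplay of drift and static disorder is familiar from driven periodic media \cite{BF}. The transition of the noisy Kuramoto equation with sinusoidal coupling is known \cite{Sakaguchi,GPP}. The main difficulty lies in passing from the neurons to that equation. The shortcuts act at order $1/c$, the same order as the square of the fluctuations. We must therefore show that all second-order effects add up to a common shift of the frequency.

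\section{Model}

We use the neuronal model of Refs.~\cite{G10,LG} in continuous time. Neuron $j\in\mathbb Z_N$ has a type $a(j)\in\{e,i\}$, a state $s_j\in\{0,1\}$, and $c$ presynaptic neighbors. Its input and the response function are
\[
u_j=\frac1c\sum_{l\to j}J_{a(l)}s_l,\qquad f(u)=\Phi\Big(\frac{u+u_0}{\sigma}\Big).
\]
Here $J_e>0>J_i$, $\Phi$ is the standard normal distribution function, $u_0$ is the mean noise minus the threshold, and $\sigma>0$ is the noise width. This is the normalization used for all-to-all networks in Ref.~\cite{LG}. Each neuron has a Poisson clock, of rate $1$ if it is excitatory and $\alpha$ if it is inhibitory. At each tick it draws a uniform mark in $[0,1]$. It becomes active if the mark is below $f(u_j)$, and inactive otherwise.

\subsection{Small-world network}

In the directed ring lattice, neuron $j$ receives input from $j-1,\dots,j-c$. Independently for each connection, with probability $p=\kappa/c$, we replace its source by a uniformly chosen neuron. Repeated connections count with multiplicity. Thus $\kappa$ is the mean number of shortcuts per neuron.

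The types are independent of the wiring, and we consider two arrangements. \emph{Random} types are independent, with probabilities $g_e$ and $g_i=1-g_e$ in $(0,1)$. \emph{Evenly spaced} types repeat a fixed pattern with these frequencies, whose length divides $c$ and $N$.

Let $S_j\in\mathbb R^2$ have components $s_j\mathbf 1\{a(j)=a\}/g_a$, $a=e,i$. The global and local activities are
\[
\rho=\frac1N\sum_jS_j,\qquad r=KS,\qquad\text{where}\quad (Ky)_j=\frac1c\sum_{k=1}^cy_{j-k}.
\]

\subsection{All-to-all network}

Put $\mu=(1,\alpha)^T$, $M=\mathrm{diag}(1,\alpha)$, $b=(g_eJ_e,g_iJ_i)^T$, and $F(r)=f(b\cdot r)$. The all-to-all rate equations are
\begin{equation}\label{rate}
\dot\rho=-M\rho+\mu F(\rho).
\end{equation}
Let $\rho^*$ be a nonconstant periodic solution with minimal period $T=2\pi/\omega$. Write $u^*=b\cdot\rho^*$ and
\[
\widehat J(t;z)=-M+zf'(u^*(t))\,\mu b^T .
\]
The stability condition is the following.
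\begin{quote}
(S) For $|z|\le1$, the Floquet multipliers of $\dot w=\widehat J(t;z)w$ lie in the open unit disk, except for a simple multiplier $1$ at $z=1$.
\end{quote}
In other words, the master stability function \cite{PC} is negative at every possible eigenvalue $z\ne1$ of a normalized adjacency matrix. The loss of oscillations found below is therefore not a linear instability.

Let $P(t)$ be the periodic row vector with $\dot P=-P\widehat J(t;1)$ and $P\dot\rho^*=1$. The phase response to an input is $Z=f'(u^*)P\mu$. With $\langle\cdot\rangle$ denoting the average over a period, define
\begin{equation}\label{coef}
\Gamma(\psi)=\big\langle Z(t)[u^*(t+\psi)-u^*(t)]\big\rangle,\qquad
\lambda_1=\Gamma'(0),\qquad
\beta=\big\langle Z\,(J_e\rho_e^*-J_i\rho_i^*)\big\rangle .
\end{equation}
We shall see that (S) implies $\lambda_1>0$. The number $\beta$ is the relative change of the frequency per unit change of $g_e$.

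\subsection{Parameters and initial state}

The parameters of Eq.~(\ref{rate}) and two arbitrary constants $\kappa_0,\tau_0$ are fixed as $c\to\infty$. With $\delta=10^{-4}$, we assume throughout that
\begin{equation}\label{range}
0\le\kappa\le\kappa_0,\qquad 0\le t\le\tau_0c,\qquad c^{3/2}\le N\le\exp(c^\delta).
\end{equation}
Constants $C$ and $O(\cdot)$ do not depend on $c$, $N$, or $\kappa$. At time $0$, neurons of type $a$ are independently active with probability $\rho^*_a(0)$. We realize this state by running the clocks from $t=-\infty$ and setting $u_j(t)=u^*(t)$ for $t<0$.

\section{Phase dynamics}

Place neuron $j$ at $x=j/c$ and measure distances in this unit. Fields on the neurons are step functions of $x$ with period $N/c$, and an overbar denotes their spatial mean. Let $\xi_j=\mathbf 1\{a(j)=e\}-g_e$ and $v=\lambda_1(c+1)/(2c)$. Define $\theta$ as the unique solution of
\begin{equation}\label{theta}
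\theta(x,t)=\frac\beta v\int_{x-vt}^x\xi(x')\,dx'+p\int_0^t\mathcal G\big(x-v(t-s),s\big)\,ds,\qquad
\mathcal G(x,s)=\overline{\Gamma\big(\theta(\cdot,s)-\theta(x,s)\big)} .
\end{equation}
This field depends on the types, but not on the clocks or on the positions of the shortcuts.

\begin{theorem}\label{t1}
Assume (S) and (\ref{range}), with random or evenly spaced types. For large $c$ there is a nonrandom $\nu$ with $|\nu|\le c^{-0.99}$ such that, with probability at least $1-\exp(-c^\delta)$,
\[
\max_j\sup_{t\le\tau_0c}\big|r_j(t)-\rho^*\big((1+\nu)t+\theta(j/c,t)\big)\big|\le c^{-\delta}.
\]
\end{theorem}

The proof occupies this section. We first estimate the linear response of the ring. We then construct a phase whose equation has constant coefficients at linear order, average its second-order terms, and close the estimates.

\subsection{Linear response of the ring}

The symbol of $K$ is $\hat K(k)=c^{-1}\sum_{l=1}^ce^{-ikl/c}$. On $|k|\le\pi c$ it satisfies $|\hat K|\le1-\min(k^2,1)/C$. By Plancherel's identity, $\hat K,\hat K',\hat K''$ are bounded in $L^2$ on this interval, uniformly in $c$.

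Near $z=1$ the leading multiplier is $e^{T\lambda(z)}$, where $\lambda$ is analytic and real on the real axis, and $\lambda(1)=0$. First-order perturbation theory gives $\lambda'(1)=\langle Z\dot u^*\rangle=\lambda_1$. By (S) and Hopf's boundary lemma, $\lambda_1>0$. Integration along radii then gives $\re\lambda(z)\le-(1-|z|)/C$ in the disk near $1$. Hence
\begin{equation}\label{disp}
\lambda(\hat K(k))=-ivk-dk^2+O(k^3),\qquad 1/C\le d\le C .
\end{equation}

Let $U(t,s)$ be the propagator of $\dot w=\widehat J(t;K)w$ on $\mathbb Z$. Fix a smooth map $\Pi$ from a neighborhood of the cycle to $\mathbb R/T\mathbb Z$ with $\Pi(\rho^*(t))=t$. Let $\mathcal D$ be a shift by at most $4c$ sites, minus the matrix $\dot\rho^*(t)\nabla\Pi(\rho^*(t))$. It annihilates the uniform phase shift $\dot\rho^*(t)$. For a convolution operator, $\|\cdot\|_q$ is the $\ell^q$ norm of its kernel.

\begin{lemma}\label{lin}
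Let $s\le t$, $n=1+t-s$, and $U=U(t,s)$. For every Lipschitz function $\psi(x)$,
\begin{gather}
\|U\|_1\le C,\qquad \|\mathcal DU\|_1\le Cn^{-1/2},\qquad \sup|\mathcal DU\dot\rho^*(s)\psi|\le C\,\mathrm{Lip}(\psi),\label{l1}\\
\|\mathcal DUK\|_2\le Cc^{-1/2}n^{-3/4},\qquad \Big\|\int_s^t\mathcal DU(t,s')Kf(u^*(s'))\,ds'\Big\|_2\le Cc^{-1/2}.\label{l2}
\end{gather}
If $t-s\le L$ and $L$ is large, the part of the kernel of $U$ beyond distance $L^2$ has $\ell^1$ norm at most $e^{-L^2}$.
\end{lemma}

\begin{proof}
Replace $K$ by a number $z$. Near $z=1$, Floquet theory gives
\[
U=e^{\lambda(z)(t-s)}q(t;z)\tilde P(s;z)+O(e^{-n/C}),
\]
where $q,\tilde P$ are periodic, analytic in $z$, and equal to $\dot\rho^*,P$ at $z=1$. On the rest of the disk $U=O(e^{-n/C})$. By Cauchy's formula, the remainder bounds also hold for derivatives in $z$.

The value at $z=0$ is the exponentially small matrix $e^{-M(t-s)}$. Let $(U_l)$ be the kernel of $U-e^{-M(t-s)}$, and let $\hat U(k)$ be its symbol multiplied by $e^{ikv(t-s)}$. For small $k$ and $m\le2$, Eq.~(\ref{disp}) gives $|\partial_k^m\hat U|\le Cn^{m/2}e^{-k^2n/C}$. For the other $k$ these derivatives are at most $Ce^{-n/C}(|\hat K|+|\hat K'|+|\hat K''|)$. With $y_l=(l/c-v(t-s))/\sqrt n$, Plancherel's identity and the Cauchy--Schwarz inequality give
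\[
\sum_l|U_l|^2(1+y_l^2)^2\le\frac{C}{c\sqrt n},\qquad \sum_l|U_l|(1+|y_l|)\le C .
\]
The symbol of $\mathcal D$ applied to $q(t;\hat K(k))$ is $O(k)$. Thus the same bounds hold for $\sqrt n$ times the kernel with $\mathcal D$ applied. This proves the first two bounds in (\ref{l1}) and the first in (\ref{l2}). It also shows that the kernel of $\mathcal DU\dot\rho^*(s)$ has a bounded first absolute moment about $v(t-s)$. Its total mass is $\mathcal D\dot\rho^*(t)=0$, which gives the Lipschitz bound.

In the time integral, summing over periods produces a geometric series. For small $k$ the symbol is thus at most $C+C|k|/|1-e^{T\lambda(\hat K)}|$, which is bounded because $v>0$. Elsewhere it is $O(|\hat K|)$. This proves the second bound in (\ref{l2}). Finally, the coefficient of $K^m$ in the Dyson series of $U$ is at most $(CL)^m/m!$.
\end{proof}

\subsection{Local phases}

We use the scales
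\[
\eps=10^{-3},\qquad \eta=c^{-1/2+\eps},\qquad \eta_1=c^{-0.46},\qquad \ell=c^{4\eps},\qquad L=2\lceil c^{12\eps}\rceil .
\]
Freedman's inequality \cite{Freedman} states that, for a martingale with jumps at most $B$, the probability of reaching absolute value $y$ while the predictable quadratic variation is at most $V$ is at most $2\exp[-y^2/(2V+2By)]$. It covers sums of independent variables too. We always take $y=c^{\eps/2}(\sqrt V+B)$ and apply it to at most $N^2c^{O(1)}$ quantities. All resulting bounds then hold together with the probability claimed in Theorem~\ref{t1}. We call them \emph{typical} and work on this event. Continuous time parameters are put on a grid of mesh $c^{-10}$. This suffices because the weights below have Lipschitz constants $O(1)$ in time, and a given set of $c^3$ neurons typically has at most $c^{\eps/2}$ ticks in a mesh interval.

Typically each neuron takes part in at most $c^\eps$ rewired connections, and any $c$ consecutive neurons receive at most $Cc$ shortcuts. Also, $|\int_I\xi|\le\eta|I|^{1/2}$ for every arc $I$. In particular $\chi:=K\xi=O(\eta)$. Gronwall's inequality along the lines $x-vt=\mathrm{const}$ gives
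\begin{equation}\label{holder}
|\theta(x,t)-\theta(x',t')|\le C\eta\,(|x-x'|+|t-t'|)^{1/2}\qquad\text{for }|t-t'|\le T .
\end{equation}
For evenly spaced types, $\chi=0$ and the partial sums of $\xi_j$ are bounded, so all bounds on sums of types used below hold deterministically.

Let $\mu'=(1/g_e,-\alpha/g_i)^T$ and $m_l=\mu+\xi_l\mu'$. Given the types and the wiring,
\[
dS_l=[-MS_l+m_lf(u_l)]\,dt+dn_l ,
\]
where the $n_l$ are orthogonal martingales with bounded jumps and rates. Therefore
\begin{gather}
S_l(t)=\int_{-\infty}^te^{-M(t-s)}m_lf(u_l(s))\,ds+\tilde n_l(t),\qquad \tilde n_l(t)=\int_{-\infty}^te^{-M(t-s)}dn_l(s),\label{filter}\\
dr=\big[-Mr+\mu KF(r)+\mu'K(\xi F(r))+h\big]dt+K\,dn .\label{dr}
\end{gather}
Here $h=K\big(m[f(u)-F(r)]\big)$ is the effect of the shortcuts. Typically $u_l-b\cdot r_l=O(c^{\eps-1})$ and $h=O(1/c)$.

The local phase is $\phi_j=\Pi(r_j)$, lifted to a real process that starts near $0$ and has jumps $O(1/c)$. For $l$ in the window $W_j=[j-4c,j]$, the local deviation is
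\[
\delta_j(l)=r_l-\rho^*(\phi_j).
\]
Let $t_1$ be the first time at which some $|\delta_j(l)|$ exceeds $\eta$, capped at $\tau_0c$. Initially the deviations are typically $O(c^{-1/2+\eps/2})$. Up to $t_1$, Eq.~(\ref{dr}) shows that $\phi_j$ has drift $1+O(\eta)$ and quadratic variation $O(1/c)$ per unit time. Hence
\begin{equation}\label{lip}
|\phi_l(s)-\phi_j(t)+t-s|\le C\eta\,(1+|t-s|+|l-j|/c)\qquad(s,t\le t_1).
\end{equation}
Put $\rho^\sharp=(\rho_e^*/g_e,-\rho_i^*/g_i)^T$, so that $\dot\rho^\sharp=-M\rho^\sharp+\mu'f(u^*)$. Substituting (\ref{lip}) into (\ref{filter}) gives
\begin{equation}\label{rep}
S_l=\rho^*(\phi_j)+\xi_l\rho^\sharp(\phi_j)+\tilde n_l+O(\eta)\qquad(|l-j|\le6c).
\end{equation}

One product of fluctuations needs separate attention:
\[
A_j=\frac1c\sum_{l=j-c}^{j-1}\xi_l(r_l-r_j)=(\Upsilon S)_j,\qquad \Upsilon=K\xi K-\chi K ,
\]
where $\xi$ and $\chi$ act by multiplication. Let $\Xi_j$ be the maximum of $|c^{-1}\sum_{l\in I}\xi_l|$ over intervals $I\subset[j-6c,j]$. It is typically $O(\eta)$, and $\mathbb E\,\Xi_j\le Cc^{-1/2}$ by Doob's inequality. Each row of $\Upsilon$ with index in $W_j$ sums to zero, is supported on $2c$ sites, and has entries at most $2\Xi_j/c$. Moreover $\Upsilon\xi=K(\xi\chi)-\chi^2$ is typically $O(\eta^2)$, since the $\xi_l\chi_l$ are martingale differences in $l$. Thus (\ref{rep}) gives $A=O(\eta^2)$. By Taylor's formula,
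\begin{equation}\label{area}
K(\xi F(r))_j=F(r_j)\chi_j+\nabla F(r_j)A_j+\frac1{2c}\sum_{l=j-c}^{j-1}\xi_l\,\nabla^2F(r_j)[r_l-r_j]^2+O(\eta^3).
\end{equation}

\subsection{Corrected phase}

Let $P(\phi;z)$ and $\Lambda(z)$ be the Taylor polynomials of degree two of $\tilde P(\phi;z)$ and $\lambda(z)$ at $z=1$. Since $\partial_\phi\tilde P+\tilde P\widehat J=\lambda\tilde P$,
\begin{equation}\label{nf1}
\partial_\phi P+P\widehat J-\Lambda P=(z-1)^3Y_1(\phi;z).
\end{equation}
Next we choose $B(\phi;z)$, periodic in $\phi$, and $\tilde\beta(z)$, both affine in $z$, so that
\begin{equation}\label{nf2}
\partial_\phi B-\Lambda B+f(u^*)P\mu'=\tilde\beta(z)+(z-1)^2Y_2(\phi;z).
\end{equation}
This is done at orders $0$ and $1$ in $z-1$, taking each coefficient of $\tilde\beta$ to be the period average that makes $B$ periodic. Both $Y_1$ and $Y_2$ are affine in $z$. At $z=1$ we have $\frac{d}{dt}(P\rho^\sharp)=f(u^*)P\mu'-Z\,b\cdot\rho^\sharp$, and averaging gives $\tilde\beta(1)=\beta$. Define
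\[
\Theta_j=\phi_j+\big[P(\phi_j;K)\delta_j+B(\phi_j;K)\chi\big]_j,\qquad
Y_j=\big[Y_1(\phi_j;K)(K-1)r+Y_2(\phi_j;K)\chi\big]_j .
\]
Then $\Theta=\phi+O(\eta)$ and $Y=O(\eta)$. We write $\hat\phi=(1+\nu)t+\theta$, where the nonrandom number $\nu=O(\eta^2)$ is specified in Lemma~\ref{avg}. We also use the local norm $|y|_{W_j}^2=|y_j|^2+c^{-1}\sum_{l\in W_j}|y_l|^2$.

\begin{lemma}\label{normal}
For $t\le t_1$,
\begin{equation}\label{dTheta}
d\Theta=\big[1+\Lambda(K)\Theta+(K-1)^2Y+\tilde\beta(K)\chi+Q+H\big]dt+d\mathcal M ,
\end{equation}
with the following terms.

(i) $Q_j$ is a quadratic form in $(\delta_j,\chi)$, bounded by $C(|\delta_j|_{W_j}^2+|\chi|_{W_j}^2)$, plus a linear form in $A$, bounded by $C\max_{W_j}|A|$. The coefficients depend periodically on $\phi_j$ and on the types in $W_j$. Their derivatives in $\phi_j$ obey the same bounds.

(ii) Typically, for a nonrandom periodic function $\iota$ with $|\iota|+|\iota'|\le C$,
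\[
H_j=pZ(\hat\phi_j)\big[\overline{u^*(\hat\phi)}-u^*(\hat\phi_j)\big]+c^{-1}\iota(\phi_j)+c^{-1}O\big(c^{-1/4}+\sup|\phi-\hat\phi|\big).
\]

(iii) $\mathcal M_j$ is a martingale. It jumps by $O(1/c)$ when a neuron in $W_j$ flips, and has no other jumps.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\Theta_j$, using (\ref{dr}) and (\ref{area}). Statement (iii) is immediate.

First keep only the drift $-Mr+\mu KF(r)+\mu'F(r)\chi$. Write $r=\rho^*(\phi)+w$, with $\phi$ uniform in space and $\dot\phi=1$. Since $P(\phi;1)\dot\rho^*(\phi)=1$, to first order in $(w,\chi)$ we have
\[
\Theta=\phi+P(\phi;K)w+B(\phi;K)\chi,\qquad \dot w=\widehat J(\phi;K)w+\mu'f(u^*(\phi))\chi .
\]
By (\ref{nf1}) and (\ref{nf2}), the residual $\dot\Theta-1-\Lambda(K)\Theta-(K-1)^2Y-\tilde\beta(K)\chi$ vanishes, together with its differential, at every uniform state $(r,\chi)=(\rho^*(\phi),0)$. At site $j$ the residual is built from the fields on $W_j$ by a bounded number of averages and smooth pointwise maps. Expanding it about $(\rho^*(\phi_j),0)$ gives a quadratic form as in (i) and an error $O(\eta^3)$. The remaining terms of (\ref{area}) also have the form (i), up to $O(\eta^3)$. We put the cubic errors into $H$.

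The It\^o correction is, up to $O(\eta/c)$, a sum over $l\in W_j$ of flip rates times weights $O(c^{-2})$ that are smooth in $\phi_j$. A flip rate times a type indicator is affine in $(\xi_l,S_l)$, with coefficients depending on $f(u_l)=f(u^*(\phi_j))+O(\eta)$. Substitute (\ref{rep}). The sums containing $\xi_l$ or $\tilde n_l$ are typically $O(\eta/c)$, and the rest is $\iota(\phi_j)/c$.

It remains to treat the shortcuts. For $j'\in W_j$,
\[
h_{j'}=\frac{f'(u^*(\phi_j))}{c^2}\sum m_l\;b\cdot(S_{\rm new}-S_{\rm old})+O(\eta/c).
\]
The sum runs over the rewired connections with target $l\in[j'-c,j')$, and the subscripts denote their new and old sources. Substitute (\ref{rep}) at each source. The terms $\tilde n$ have weights of $\ell^2$ norm $O(c^{-3/2+\eps/2})$, so they contribute $O(\eta/c)$. Replace $\phi$ by $\hat\phi$, at cost $O(\sup|\phi-\hat\phi|/c)$. Since $\hat\phi$ does not depend on the wiring, the sum is now, given the types, a sum of $c^2$ independent terms, each nonzero with probability at most $p$. Typically it differs from its mean by $O(c^{1/2+\eps})$. By (\ref{holder}) and $\chi=O(\eta)$, the terms containing $\xi$ contribute $O(c\eta)$ to that mean. Hence
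\[
h_{j'}=p\mu f'(u^*(\hat\phi_j))\big[\overline{u^*(\hat\phi)}-u^*(\hat\phi_j)\big]
\]
up to the error in (ii). On uniform vectors, the differential of $\Theta_j$ is $P(\phi_j;1)+O(\eta)$. This proves (ii).
\end{proof}

\subsection{Second-order terms}

Let $G_s$ be the Gaussian density with mean $vs$ and variance $\ell^2+2ds$. We monitor the phase error together with the smoothed phase gradient:
\[
E(t)=c^{-\eps}+\sup_{s\le t}\,\sup_x\Big(|\phi(s)-\hat\phi(s)|+\sqrt c\,|\partial_xG_0*\Theta(s)|\Big).
\]
Let $t_*$ be the smaller of $t_1$ and the first time at which $E>1$. Since $E(0)$ and the jumps of $E$ are $o(1)$, we have $E(t_*)\le2$.

We compare the network locally with independent neurons, in the spirit of local equilibrium arguments for hydrodynamic limits \cite{KL}. For $\vt\in c^{-1}\mathbb Z$ with $|\vt|\le c$, let $S^\vt_l$ use the same clocks and marks as $S_l$, but the prescribed input $u^*(t+\vt)$ at all times. Let $n^\vt$ be the corresponding martingales. With $\mathcal D$ taken for the shift $l-j$ and the time $t+\vt$, put
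\begin{align*}
\delta^\vt_j(l,t)&=\Big[\int_{t-L}^t\mathcal DU(t+\vt,s+\vt)K\big(\mu'f(u^*(s+\vt))\,\xi\,ds+dn^\vt(s)\big)\Big]_j,\\
A_j^\vt(t)&=(\Upsilon S^\vt(t))_j+\int_{t-L}^te^{-M(t-s)}f'(u^*(s+\vt))\sum_l\Upsilon_{jl}\,m_l\;b\cdot\delta_j^\vt(l,s)\,ds .
\end{align*}
By (\ref{l2}), $\mathbb E|\delta^\vt_j(l,t)|^2\le C/c$, and typically $\delta^\vt=O(c^{-1/2+\eps/2})$. As for $A$, typically $A^\vt=O(\eta^2)$.

\begin{lemma}\label{local}
Typically the following holds. If $2L\le t\le t_*$ and $|\phi_j(t)-t-\vt|\le\eta_1$, then for $l\in W_j$
\begin{equation}\label{loc}
|\delta_j(l)-\delta_j^\vt(l)|\le Cc^{-1/2}E(t-L),\qquad |A_l-A_l^\vt|\le C\,\Xi_j\,c^{-1/2}E(t-L)+c^{-1.1}.
\end{equation}
Moreover, all deviations $\delta_j(l)$ are $O(c^{-1/2+\eps/2})$ on $[0,t_*]$.
\end{lemma}

\begin{proof}
We prove the first bound for all $t\ge L$, with $2\eta_1$ in place of $\eta_1$. Let $w(s)=r(s)-\rho^*(s+\vt)$. By (\ref{lip}), $w=O(\eta_1)$ within distance $2L^2$ of $j$ during the preceding $2L$ time units. By Lemma~\ref{lin}, sites farther away are negligible. In this region, Eqs.~(\ref{dr}) and (\ref{area}) give
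\[
dw=\big[\widehat J(s+\vt;K)w+\mu'f(u^*(s+\vt))\chi+O(\eta_1^2)\big]ds+K\,dn^\vt+K\,d(n-n^\vt).
\]
We solve this from time $t-L$ and apply $\mathcal D$, noting that $\delta_j(l)=(\mathcal Dw)_j+O(\eta_1^2)$. The terms with $\chi$ and $K\,dn^\vt$ give $\delta^\vt$. The drift error gives $O(L\eta_1^2)=O(c^{-0.9})$.

For the last martingale, observe that $S_l(s)\ne S_l^\vt(s)$ only if the latest mark fell within $C\eta_1$ of $f(u^*(\cdot+\vt))$, or if the clock did not tick during $[s-L,s]$. Given the types, these events are independent over $l$ and have probability $O(\eta_1)$. So the rates of quadratic variation of $n_l-n_l^\vt$, summed over $c$ consecutive neurons in the region, are typically $O(c\eta_1)$. The kernel of $UK$ is $O(1/c)$. The contribution of this martingale thus has quadratic variation $O(L^3\eta_1/c)$, and it is typically $O(c^{-0.7})$.

The initial value is $w(t-L)=\dot\rho^*(t-L+\vt)\psi+O(\eta\ell)$, where $\psi=G_0*\Theta(t-L)-(t-L+\vt)$. By (\ref{l1}) it contributes at most $C\,\mathrm{Lip}(\psi)+C\eta\ell L^{-1/2}\le Cc^{-1/2}E(t-L)$. This proves the first bound.

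For the second bound, subtract Eq.~(\ref{filter}) for $S^\vt$ from that for $S$, and apply row $l$ of $\Upsilon$. The martingale difference contributes $O(\eta c^{-0.7})$ by the preceding argument. Times before $t-L$ are negligible. Linearizing $f$ about $u^*(s+\vt)$ and replacing $u$ by $b\cdot r$ cost $O(\eta\eta_1^2)$. The fields $w(s)$ and $\delta_l(\cdot,s)$ differ by a uniform vector of size $O(\eta_1)$. It contributes $O(\eta_1\eta^2)$, because $\Upsilon m=\mu'\Upsilon\xi$. Finally, replace $\delta_l(\cdot,s)$ by $\delta^\vt_l(\cdot,s)$ using the first bound.

The last assertion follows from the first bound when $t\ge L$, since (\ref{lip}) provides a suitable $\vt$. For $t<L$, take $\vt=0$ and solve from time $0$, using $w(0)=O(c^{-1/2+\eps/2})$, $\|U\|_1\le C$, and (\ref{l2}).
\end{proof}

A \emph{box} consists of $cL^3$ consecutive neurons and a time interval $[s,s+T]$.

\begin{lemma}\label{avg}
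There is a nonrandom $\nu=O(\eta^2)$ such that, typically, the average of $Q+H-\nu-p\mathcal G$ over any box with $2L\le s\le t_*-T$ is $O(E(s)/c)$.
\end{lemma}

\begin{proof}
Since $L^3\eta\ll\eta_1$, a single $\vt$ satisfies the hypothesis of Lemma~\ref{local} throughout the box. Define $Q_j^\vt$ by substituting $t+\vt,\delta^\vt,A^\vt$ for $\phi_j,\delta,A$ in $Q_j$. Put $\mathcal N^\vt_j=|\delta^\vt_j|_{W_j}+\Xi_j+c^{-1/2}$. By (\ref{loc}),
\begin{equation}\label{QQ}
|Q_j-Q_j^\vt|\le C\mathcal N_j^\vt c^{-1/2}E(s)+Cc^{-1.1},\qquad\text{and}\qquad \mathbb E\,\mathcal N_j^\vt\le Cc^{-1/2}.
\end{equation}
Truncate the kernel of $U$ at distance $L^2$, which has a negligible effect. Cut off $Q^\vt$ and $\mathcal N^\vt$ at their typical bounds $C\eta^2$ and $C\eta$. For fixed $\vt$, both now depend only on the types, clocks, and marks within distance $2L^2$. Divide the box into $L/2$ pieces of length $2L^2$, and treat even and odd pieces separately. The box averages then typically differ from their expectations by at most $C\eta^2c^{\eps/2}L^{-1/2}\le c^{-1-\eps}$ and $c^{-1/2}$, respectively. This holds for all $\vt$ at once, so the random choice of $\vt$ is harmless.

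The law of $Q_j^\vt(t)$ depends on $t$ and $\vt$ only through $t+\vt$ modulo $T$. It does not depend on $j$, except through the position in the pattern when the types are evenly spaced. Since a box lasts exactly one period, the expected box average is a number $\nu_1=O(\eta^2)$ that depends neither on the box nor on $\vt$. By (\ref{QQ}), the box average of $Q$ is $\nu_1+O(E(s)/c)$.

Set $\nu=\nu_1+\langle\iota\rangle/c$. By (\ref{holder}) and (\ref{lip}), during one period every $\phi_l$ and $\hat\phi_l$ advances at unit speed, up to an error $O(\eta)$. Lemma~\ref{normal}(ii) and Eq.~(\ref{coef}) then show that the box average of $H-p\mathcal G$ is $\langle\iota\rangle/c+O(E(s)/c)$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Let $\mathcal L=-v\partial_x+d\partial_x^2$, so that $\partial_sG_s=\mathcal LG_s$. For $t\le t_*$, Eq.~(\ref{dTheta}) gives
\[
G_0*\Theta(t)=t+G_t*\Theta(0)+\int_0^tG_{t-s}*\Big\{\big[(\Lambda(K)-\mathcal L)\Theta+(K-1)^2Y+\tilde\beta(K)\chi+Q+H\big]ds+d\mathcal M\Big\}.
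\]
We estimate $c^{m/2}\partial_x^m$ of each term for $m=0,1$, and call a term \emph{small} if the result is $O(c^{-\eps})$. Put $\varpi_s=(\ell^2+s)^{1/2}$, so that $\int|\partial_x^mG_s|\,dx\le C\varpi_s^{-m}$.

(a) The initial term is small, since $\Theta(0)=O(\eta)$ and $\sqrt c\,\eta/\ell=c^{-3\eps}$.

(b) By (\ref{disp}) and Taylor's formula, $\Lambda(K)-\mathcal L$ is $\partial_x^3$ composed with convolution by a measure of bounded mass. The same holds for $(K-1)^2$ with $\partial_x^2$. We have $|\Theta(x)-\Theta(x')|\le C\eta(1+|x-x'|)$ and $Y=O(\eta)$. These two terms therefore contribute at most $Cc^{m/2}\eta\int_0^t\varpi_s^{-m-2}ds$, so they are small.

(c) The $m$th derivative of the martingale term has quadratic variation at most $Cc^{-1}\int_0^t\varpi_s^{-2m-1}ds$. This is $O(c^{-1/2})$ for $m=0$ and $O(1/(c\ell))$ for $m=1$. The term is typically small. Thus the neuronal noise leaves no fluctuation in the limit.

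(d) The term with $\chi$ is a convolution of $\xi$ with symbol
\[
\tilde\beta(\hat K)\hat K\,e^{-\ell^2k^2/2}\,\frac{1-e^{-(ivk+dk^2)t}}{ivk+dk^2}.
\]
Multiplied by $k$, this has squared $L^2$ norm $O(1/\ell)$. Its difference from $\beta(1-e^{-ivkt})/(ivk)$ is at most $C\min(1/|k|,1+c|k|)$, which has squared norm $O(\sqrt c)$. These bounds also hold for the Riemann sums over the wave numbers of the ring, whose spacing is at most $2\pi c^{-1/2}$. Integrating $\xi$ against a kernel gives weights whose $\ell^2$ norm is at most $c^{-1/2}$ times the $L^2$ norm of the kernel. So, typically, this term equals $(\beta/v)\int_{x-vt}^x\xi+O(c^{-1/5})$, and $\sqrt c$ times its derivative is $O(c^{-\eps})$.

(e) The field $Q+H-\nu-p\mathcal G$ is pointwise $O(\eta^2)$. Tile $\mathbb R\times[2L,t]$ by boxes, and replace $\partial_x^mG$ by its average on each box. The replacement and the uncovered times cost $Cc^{m/2}\eta^2(L^3\int_0^t\varpi_s^{-m-1}ds+L)$, which is $O(c^{-0.4})$. By Lemma~\ref{avg}, what remains is at most
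\[
Cc^{m/2-1}\int_0^t\varpi_{t-s}^{-m}E(s)\,ds\le C\int_0^t\frac{E(s)\,ds}{\sqrt{c(t-s)}} .
\]

(f) The constant $\nu$ contributes $\nu t$. By (\ref{holder}), $|\mathcal G(x,s)-\mathcal G(x',s)|\le C\eta|x-x'|^{1/2}$. Hence $p\mathcal G$ contributes the second term of (\ref{theta}) up to $O(\eta c^{1/4})$, and $\sqrt c$ times its derivative is also $O(\eta c^{1/4})$.

Adding (a)--(f), and using $\phi=G_0*\Theta+O(\eta\ell)$ and the monotonicity of $E$, we obtain
\[
E(t)\le Cc^{-\eps}+C\int_0^t\frac{E(s)\,ds}{\sqrt{c(t-s)}}\qquad(t\le t_*).
\]
One iteration gives $E(t)\le Cc^{-\eps}+Cc^{-1}\int_0^tE$, so $E(t_*)\le Cc^{-\eps}$ by Gronwall's inequality. By Lemma~\ref{local}, the deviations at time $t_*$ are $o(\eta)$. Neither stopping condition is met, so $t_*=\tau_0c$. Since $r_j=\rho^*(\phi_j)+O(\eta)$, the theorem follows. \qed

\section{Phase diagram}

\subsection{Kuramoto limit}

Let $\mathcal B$ be a standard Brownian motion. Consider the noisy Kuramoto equation
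\begin{equation}\label{MV}
d\psi_\tau=\kappa\int\Gamma(\psi'-\psi_\tau)\,\mathbb P(\psi_\tau\in d\psi')\,d\tau+\sqrt{2D}\,d\mathcal B_\tau,\qquad\psi_0=0,\qquad D=\frac{g_eg_i\beta^2}{\lambda_1}.
\end{equation}
Let $\mathcal A(\tau)$ be the maximum minus the minimum of $t\mapsto\mathbb E\rho_e^*(t+\psi_\tau)$. Define the harmonics $\gamma_n$ by
\[
\omega\Gamma(\psi)=\mathrm{const}+\sum_{n\ge1}\mathrm{Im}\,(\gamma_ne^{in\omega\psi}).
\]

\begin{theorem}\label{t2}
Assume (S) and (\ref{range}), fix $\kappa$, and let $c\to\infty$. The limits in (i) and (ii) hold in probability, uniformly for $t\le\tau_0c$.

(i) For evenly spaced types, $\rho(t)-\rho^*((1+\nu)t)\to0$, even when $\kappa=0$.

(ii) For random types and $N/c^2\to\infty$, $\rho(t)-\mathbb E\rho^*((1+\nu)t+\psi_{t/c})\to0$. In particular, the peak-to-peak amplitude of $\rho_e$ during $[c\tau,c\tau+T]$ tends to $\mathcal A(\tau)$.

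(iii) If $\kappa\sum_nn^2|\gamma_n|<2\omega^2D$, then $\mathcal A(\tau)\to0$ exponentially as $\tau\to\infty$.
\end{theorem}

\begin{proof}
We have $\rho=\bar r$, so by Theorem~\ref{t1} it suffices to study the spatial distribution of $\theta$. For evenly spaced types, the first term of (\ref{theta}) is $O(1/c)$. Since $\Gamma(0)=0$, Gronwall's inequality gives $\theta=O(1/c)$, which proves (i).

For random types, choose $x$ uniformly on the ring. Given the types, $\tau\mapsto\theta(x+vc\tau,c\tau)$ solves (\ref{MV}) with $\sqrt{2D}\mathcal B_\tau$ replaced by $(\beta/v)\int_x^{x+vc\tau}\xi$. By Donsker's theorem, this path converges in law to a Brownian motion with variance $\lim\beta^2g_eg_i\tau/v=2D\tau$. Paths whose starting points are more than $vc\tau_0+1$ apart are independent, and $N/c\gg c$. Hence their empirical law converges in probability to the same limit. We now use Tanaka's pathwise argument \cite{Tanaka}. Couple the two driving paths so that their uniform distance tends to zero in probability. As $\Gamma$ is bounded and Lipschitz, Gronwall's inequality applies to the expected distance between the solutions, truncated at $1$. This proves (ii).

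For (iii), remove the constant in $\Gamma$ by a rotation, and put $z_n=\mathbb Ee^{in\omega\psi_\tau}$ and $D'=\omega^2D>0$. From now on a bar denotes complex conjugation. The density of $\psi_\tau$ is smooth for $\tau>0$, and
\begin{equation}\label{modes}
\dot z_n=-D'n^2z_n+\frac{n\kappa}2\sum_{k\ge1}\big(\gamma_kz_kz_{n-k}-\bar\gamma_k\bar z_kz_{n+k}\big).
\end{equation}
We use the energy $\mathcal H=\sum_{n\ge1}|z_n|^2/n$, as in Ref.~\cite{Dietert}. Shifting the index in the last sum cancels all terms with $n>k$, and leaves
\begin{equation}\label{energy}
\dot{\mathcal H}=-2D'\sum_{n\ge1}n|z_n|^2+\kappa\,\re\sum_{k\ge1}\gamma_kz_k\sum_{n=1}^k\bar z_n\bar z_{k-n}.
\end{equation}
Since $|z_n|\le\min(1,\sqrt{n\mathcal H})$ for $n\ge1$, we get $\dot{\mathcal H}\le(-2D'+\kappa\sum_kk^2|\gamma_k|)\mathcal H$. Finally, $\mathcal A\le C\sqrt{\mathcal H}$ because $\rho^*$ is smooth.
\end{proof}

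\subsection{Threshold near the onset of oscillations}

The oscillations compared in Ref.~\cite{LG} occur in a balanced network whose mean noise equals the threshold. We consider this family close to its Hopf bifurcation:
\begin{equation}\label{bal}
g_eJ_e=-g_iJ_i=J,\qquad u_0=0,\qquad0<\alpha<1,\qquad\frac{J(1-\alpha)}{\sqrt{2\pi}\,\sigma(1+\alpha)}=1+\Delta .
\end{equation}

\begin{theorem}\label{t3}
Fix $\alpha,g_e\in(0,1)$, $\sigma>0$, and $\kappa_0$. For every sufficiently small $\Delta>0$, the point (\ref{bal}) has a neighborhood in the space of all parameters $(J_e,J_i,g_e,\alpha,u_0,\sigma)$ on which the following holds. Equation~(\ref{rate}) has a limit cycle satisfying (S), and
\[
\kappa_c=\frac{2\omega^2g_eg_i\beta^2}{\lambda_1\re\gamma_1}
\]
is positive and finite. Moreover:

(i) If $\kappa\le\kappa_c$, then $\mathcal A(\tau)\to0$ as $\tau\to\infty$, exponentially when $\kappa<\kappa_c$.

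(ii) If $\kappa_c<\kappa\le\kappa_0$, then $\liminf_{\tau\to\infty}\mathcal A(\tau)\ge C^{-1}\sqrt{\kappa-\kappa_c}$, with $C$ independent of $\kappa$.

At the point (\ref{bal}) itself,
\begin{equation}\label{kc}
\kappa_c=\frac{2\alpha}{g_eg_i(1-\alpha)^2}+O(\Delta).
\end{equation}
\end{theorem}

\begin{proof}
\emph{The limit cycle.} Put $\alpha_1=1+\alpha$, $\omega_0=\sqrt\alpha$, and $T_0=2\pi/\omega_0$. In the variables $u=J(\rho_e-\rho_i)$ and $V=\omega_0J[(\rho_i-\frac12)/\alpha-(\rho_e-\frac12)]$, Eq.~(\ref{rate}) at the point (\ref{bal}) reads
\[
\dot u=-\omega_0V+\alpha_1\Big[(1+\Delta)\int_0^ue^{-x^2/2\sigma^2}dx-u\Big],\qquad\dot V=\omega_0u .
\]
After division of $u$ and $V$ by $\sigma\sqrt\Delta$, the bracket becomes $\Delta(u-u^3/6)+O(\Delta^2)$. The averaged equation for the amplitude is $\dot X=\frac12\alpha_1\Delta(X-X^3/8)$, and the frequency has no first-order correction. The equilibrium $X=\sqrt8$ is hyperbolic. The averaging theorem \cite{GH} therefore gives a locally unique limit cycle, with
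\[
u^*=u_1[\cos\omega t+O(\Delta)],\qquad u_1=\sigma\sqrt{8\Delta},\qquad\omega=\omega_0+O(\Delta^2).
\]
The error bound also holds for any fixed number of time derivatives.

\emph{Condition (S).} Let $y=z-1$, so that $\re y\le-|y|^2/2$ on the closed unit disk. The linearized system is
\[
\dot u=-\omega_0V+\alpha_1\big[y-\Delta(1+2\cos2\omega t)+O(\Delta|y|+\Delta^2)\big]u,\qquad\dot V=\omega_0u .
\]
At $\Delta=0$ its exponents satisfy $\lambda+\alpha/\lambda=\alpha_1y$, so $\re\lambda<0$ when $\re y<0$. By compactness, (S) holds on $|y|\ge y_0$ for any fixed $y_0>0$, once $\Delta$ is small.

For small $y$, we exponentiate the constant matrix at $\Delta=0$ and add the first-order term in $\Delta$. The monodromy matrix is
\begin{equation}\label{mono}
e^{\alpha_1T_0y/2}\left[\begin{pmatrix}1-\alpha_1T_0\Delta&0\\0&1\end{pmatrix}-\frac{\pi\alpha_1^2y^2}{4\alpha}\begin{pmatrix}0&-1\\1&0\end{pmatrix}+O(|y|^3+\Delta|y|+\Delta^2)\right].
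\end{equation}
The second matrix is antisymmetric, and $|\mathrm{Im}\,y^2|\le2|y||\re y|$. Hence the bracket has norm at most $1+C(|y||\re y|+|y|^3+\Delta|y|+\Delta^2)$. For small $y_0$, the matrix (\ref{mono}) is thus a strict contraction on the part $\Delta^{3/4}\le|y|\le y_0$ of the disk.

On the complex neighborhood $|y|\le\Delta^{2/3}$, the bracket has off-diagonal entries $O(\Delta^{4/3})$ and diagonal errors $O(\Delta^{5/3})$. Its eigenvalues are therefore $1-\alpha_1T_0\Delta+O(\Delta^{5/3})$ and $1+O(\Delta^{5/3})$. The first gives a stable multiplier when $|z|\le1$. The second is analytic in $y$, real for real $y$, and equal to $1$ at $y=0$. Cauchy's estimates give
\[
\lambda(z)=\lambda_1y+O(\Delta^{1/3}|y|^2),\qquad\lambda_1=\alpha_1/2+O(\Delta),\qquad\text{for }|y|\le\Delta^{3/4}.
\]
So $\re\lambda<0$ for $z\ne1$ in this part of the disk, and (S) is proved.

\emph{The coefficients.} At $y=0$, the left eigenvector of (\ref{mono}) for the multiplier $1$ is $(O(\Delta),1)$. The vector $\mu$ has no $V$ component, and $\langle Z\dot u^*\rangle=\lambda_1$. Hence
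\[
Z=-\frac{2\lambda_1}{u_1\omega}\,[\sin\omega t+O(\Delta)].
\]
Also $\langle Z\rangle=0$, because the system is odd, so that $u^*$ and $Z$ change sign over half a period. It follows that
\begin{equation}\label{gam}
\gamma_1=\lambda_1+O(\Delta),\qquad\sum_{n\ge2}n^2|\gamma_n|=O(\Delta).
\end{equation}
By Eq.~(\ref{rate}), each $\rho_a^*-\frac12$ is a first harmonic up to $O(u_1\Delta)$, and its coefficient of $\sin\omega t$ is $f'(0)u_1\omega/\alpha_1$ to the same accuracy. Since $J_e-J_i=J/(g_eg_i)$ and $Jf'(0)=\alpha_1(1+\Delta)/(1-\alpha)$, we find $\beta=-\lambda_1/[g_eg_i(1-\alpha)]+O(\Delta)$. This proves (\ref{kc}).

The cycle is hyperbolic, so it depends smoothly on all parameters. The estimates for $\lambda$, $\beta$, and $\gamma_n$ therefore persist on a neighborhood of (\ref{bal}). So does (S), by these estimates near $z=1$ and by compactness elsewhere.

\emph{Below the threshold.} We may assume $\kappa_0>\kappa_c$. Put $R=|z_1|$ and $W^2=\mathcal H-R^2$, and note that $\kappa_c\re\gamma_1=2D'$. Equations (\ref{modes}), (\ref{energy}), and (\ref{gam}) give
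\begin{align}
\dot{\mathcal H}&\le(\kappa-\kappa_c)\re\gamma_1\,R^2-8D'W^2+O(\Delta)(W^2+R^2W),\label{e1}\\
\dot z_1&=\big(\tfrac12\kappa\gamma_1-D'\big)z_1-\tfrac12\kappa\bar\gamma_1\bar z_1z_2+O(\Delta)\big(R|z_2|+\min(W,W^2)\big),\label{e2}
\end{align}
and $\dot z_2=\kappa\gamma_1z_1^2+O(W)$. The constants in these differential inequalities, and in those below, are uniform for small $\Delta$.

For $\kappa\le\kappa_c/2$, Eq.~(\ref{e1}) and $R\le1$ give exponential decay. For $\kappa_c/2\le\kappa\le\kappa_c$, let $\mathcal S=\re(\bar z_1^2z_2)$. Then $|\mathcal S|\le\mathcal H$ and $\dot{\mathcal S}\ge R^4/C-CW^2$. Fix a small $\zeta>0$ and then take $\Delta$ small. We obtain
\[
\frac{d}{d\tau}(\mathcal H-\zeta\mathcal S)\le-(\kappa_c-\kappa)\re\gamma_1\,R^2-D'W^2-\frac{\zeta}{2C}R^4 .
\]
Since $\mathcal H-\zeta\mathcal S$ is comparable to $R^2+W^2$, this proves (i).

\emph{Above the threshold.} Instability of the uniform phase distribution is not sufficient here, since the solution could lie on its stable manifold. We exclude this by bounding $\varrho=W/R^2$. From (\ref{e1}), (\ref{e2}), and $|z_2|\le1$,
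\[
\dot W\le-(4D'-O(\Delta))W+CR^2,\qquad\dot R\ge-(D'+O(\Delta))R-O(\Delta)W .
\]
Hence $\dot\varrho\le-D'\varrho+C+O(\Delta)\varrho^2$. The drift in (\ref{MV}) is bounded. So at a small fixed time $R\ge1/2$, and the density is bounded in $L^2$ by Girsanov's theorem, which gives $\varrho\le C$ at that time. Choose a large $C_1$ and then a small $\Delta$. The level $\varrho=C_1$ can never be crossed, and $R$ stays positive. Equation~(\ref{e2}) now gives
\[
\dot R\ge\tfrac12(\kappa-\kappa_c)\re\gamma_1\,R-CR^3 ,
\]
so $\liminf R^2\ge(\kappa-\kappa_c)/C$. The first harmonic of $\rho_e^*$ is nonzero, so $\mathcal A$ is at least a constant times $R$. This proves (ii).
\end{proof}

\section{Discussion and Conclusions}

We have reduced a directed small-world network of stochastic neurons, for large $c$ and on times of order $c$, to a noisy Kuramoto equation. Near the onset of oscillations in nearly balanced networks, this gives the critical rewiring probability $p_c=\kappa_c/c$. For $g_e=0.75$ and $\alpha=0.7$, the values in the ring simulations of Ref.~\cite{LG}, the leading term of (\ref{kc}) is about $83$ shortcuts per neuron.

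Neither a loss of clustering nor the appearance of short paths marks this transition. For fixed $\kappa$, each neuron gains or loses only $o(c)$ connections, so the clustering coefficient tends to the lattice value $3/4$. For any fixed $\kappa>0$, on the other hand, arcs of order $c$ neurons form a random graph with of order $c$ shortcuts per arc. Distances are then $O(\log N/\log c)$, as in a random network \cite{Bollobas}. Networks with $0<\kappa<\kappa_c$ are thus small worlds with a linearly stable rhythm, and they still lose their global oscillation.

The threshold is set by the local heterogeneity of excitation and inhibition, whose importance was suggested in Ref.~\cite{LG}. The diffusion constant in (\ref{MV}) is proportional to the variance $g_eg_i$ of the type of a neuron. With the same wiring and the same neuronal noise, evenly spaced inhibition removes the diffusion altogether.

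Theorem~\ref{t1} also covers smaller rings. Without shortcuts, $\theta(x,t)=(\beta/v)\int_{x-vt}^x\xi$. This is nearly uniform in $x$ when $c^{3/2}\le N\ll c^2$. When $N$ is of order $c^2$ and $\beta\ne0$, it develops variations of order one, but becomes uniform again at every multiple of the time $N/(cv)$. The amplitude then fades and revives. This may be related to the flickering reported in Ref.~\cite{LG}. We do not claim quantitative agreement, because in those simulations the external noise is weak compared with the fluctuations due to finite $c$.

Our results take $c\to\infty$ before $\tau\to\infty$, so they do not describe the stationary state at fixed $c$. Away from onset, condition (S) remains an assumption, and the transition need not be continuous. The direction of the ring is also essential, since the drift $v>0$ is what turns the frozen types into Brownian motion. The threshold for undirected rings is not determined here.

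\begin{thebibliography}{99}
\bibitem{LG} M. A. Lopes and A. V. Goltsev, Phys. Rev. E \textbf{99}, 022303 (2019); arXiv:1807.08129.
\bibitem{WS} D. J. Watts and S. H. Strogatz, Nature \textbf{393}, 440 (1998).
\bibitem{1D} T. S. Mountford, J. Math. Kyoto Univ. \textbf{35}, 43 (1995); A. F. Ram\'irez and S. R. S. Varadhan, \emph{ibid.} \textbf{36}, 869 (1996).
\bibitem{Lago} L. F. Lago-Fern\'andez, R. Huerta, F. Corbacho, and J. A. Sig\"uenza, Phys. Rev. Lett. \textbf{84}, 2758 (2000).
\bibitem{KA} M. Kuperman and G. Abramson, Phys. Rev. Lett. \textbf{86}, 2909 (2001).
\bibitem{HCK} H. Hong, M. Y. Choi, and B. J. Kim, Phys. Rev. E \textbf{65}, 026139 (2002).
\bibitem{TMK} R. T\"onjes, N. Masuda, and H. Kori, Chaos \textbf{20}, 033108 (2010).
\bibitem{BP} M. Barahona and L. M. Pecora, Phys. Rev. Lett. \textbf{89}, 054101 (2002).
\bibitem{CMM} H. Chiba, G. S. Medvedev, and M. S. Mizuhara, Chaos \textbf{28}, 073109 (2018).
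\bibitem{LP} E. Lu\c con and C. Poquet, arXiv:1505.00497 and arXiv:2107.02473.
\bibitem{Kuramoto} Y. Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence} (Springer, Berlin, 1984).
\bibitem{DSSS} A. Doelman, B. Sandstede, A. Scheel, and G. Schneider, Mem. Amer. Math. Soc. \textbf{199}, no. 934 (2009).
\bibitem{BF} L. Balents and M. P. A. Fisher, Phys. Rev. Lett. \textbf{75}, 4270 (1995).
\bibitem{Sakaguchi} H. Sakaguchi, Prog. Theor. Phys. \textbf{79}, 39 (1988).
\bibitem{GPP} G. Giacomin, K. Pakdaman, and X. Pellegrin, Nonlinearity \textbf{25}, 1247 (2012).
\bibitem{G10} A. V. Goltsev, F. V. de Abreu, S. N. Dorogovtsev, and J. F. F. Mendes, Phys. Rev. E \textbf{81}, 061921 (2010).
\bibitem{PC} L. M. Pecora and T. L. Carroll, Phys. Rev. Lett. \textbf{80}, 2109 (1998).
\bibitem{Freedman} D. A. Freedman, Ann. Probab. \textbf{3}, 100 (1975); for continuous time, S. van de Geer, Ann. Statist. \textbf{23}, 1779 (1995).
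\bibitem{KL} C. Kipnis and C. Landim, \emph{Scaling Limits of Interacting Particle Systems} (Springer, Berlin, 1999).
\bibitem{Tanaka} H. Tanaka, in \emph{Stochastic Analysis (Katata/Kyoto, 1982)} (North-Holland, Amsterdam, 1984), p. 469.
\bibitem{Dietert} H. Dietert, J. Math. Pures Appl. \textbf{105}, 451 (2016).
\bibitem{GH} J. Guckenheimer and P. Holmes, \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields} (Springer, New York, 1983), Theorem 4.1.1.
\bibitem{Bollobas} B. Bollob\'as, \emph{Random Graphs}, 2nd ed. (Cambridge University Press, Cambridge, 2001), Chap. 10.
\end{thebibliography}
\end{document}
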